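# The Cost of Hiding Latent Variables: Dimension Bounds for Binary Mixed Graph Models Closed under Marginalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixed graph models express the independencies of any directed acyclic graph (DAG), are closed under marginalization, and need only one parameter per edge. We show that these three properties cannot be combined for binary variables. We consider any family of binary models that is closed under marginalization and contains one strictly positive faithful distribution for each DAG. The models must also be definable in an o-minimal structure, a regularity condition met by algebraic, logistic and probit models. Every such family needs at least $2^{m-1}-1$ parameters for some bi-directed graph on $m$ vertices, and at least $2^{\lfloor (m-2)/3\rfloor}$ for some bi-directed graph of bandwidth at most four. Both statements follow from a lower bound that applies to every bi-directed graph. We construct a single family that attains this bound on complete graphs and on graphs without a four-vertex clique. It needs only $O(m^2)$ parameters at bandwidth three, so four is the exact bandwidth at which exponential growth becomes unavoidable.

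**Keywords:** graphical models, mixed graphs, latent variable models, binary data, model dimension, o-minimality

## 1. Contribution

Mixed graphs describe the dependencies left behind by hidden variables. Their attraction is that the modeler does not have to say how many hidden variables there are, or how they are connected. For Gaussian data this holds for the distributions as well as for the graphs. However large the hidden network is, its margin belongs to the model of the corresponding mixed graph (Richardson and Spirtes, 2002).

Consider a symptom recorded daily for a year, and suppose that no hidden factor influences two records more than four days apart. The appropriate graph joins two days by a bi-directed edge when they are at most four apart. If the records are Gaussian, 1,815 variances and covariances account for every Gaussian hidden network of this kind. Suppose instead that all variables are binary. We would like a family of models that offers the same guarantee at a similar cost.

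Silva and Ghahramani (2009) discuss three candidates. Their Type-I probit model thresholds a Gaussian vector. It is compact and closed under marginalization, but it loses the conditional independencies of the graph. Their Type-II model is compact and keeps the independencies, but comes with no guarantee of closure. The complete parameterization of Drton and Richardson (2008) imposes only the independencies, but can be exponentially large even for sparse graphs. Silva and Ghahramani point out that closure of the graphs does not imply closure of the models, and they end by asking which more tractable discrete parameterizations exist.

We answer this question negatively for binary families that keep both the independencies and closure. Under a regularity condition, any such family with a strictly positive faithful distribution for each DAG needs at least $2^{121}$ parameters in our example.

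The difficulty lies in how little is assumed. The family may offer just one distribution per DAG. It may choose unrelated conditional tables at different nodes, tune them to the whole graph, and make dependencies arbitrarily weak. We must show that no such choice keeps the higher-order interactions of the margins tied to a few parameters.

Section 2 states the lower bound and reviews earlier work. Section 3 reduces the problem to networks made of identical copies of one DAG. Section 4 shows that these networks generate many independent interactions. Section 5 gives a family that attains the bound in several cases, and Section 6 lists open problems.

## 2. Basics of Binary Mixed Graph Families and Related Work

### 2.1 Notation and Terminology

All variables are binary, and a distribution is identified with its table of probabilities. We write $[m]=\{1,\dots,m\}$ and $\tilde X=X-EX$. A *source* of a DAG is a node without parents.

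An acyclic directed mixed graph (ADMG) has directed and bi-directed edges and no directed cycle. For a DAG $\mathcal D$ and a set $O$ of nodes, the *latent projection* $\mathcal D|O$ is the following ADMG on $O$ (Verma and Pearl, 1990). It has $i\to j$ if some directed path from $i$ to $j$ has no intermediate node in $O$. It has $i\leftrightarrow j$ if some node outside $O$ has such paths to both $i$ and $j$.

A distribution is *nondegenerate* for $\mathcal D$ if it is strictly positive, factorizes according to $\mathcal D$, and makes every node marginally dependent on each of its ancestors. It is *faithful* if its conditional independencies are exactly the d-separations of $\mathcal D$. Strictly positive faithful distributions are nondegenerate.

### 2.2 Three Requirements

A *family* $\mathcal M$ assigns to every ADMG $\mathcal G$ a set $\mathcal M(\mathcal G)$ of distributions on its vertices, consistently with renaming the vertices. We consider three requirements.

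* **(R1) Closure.** If $\mathcal D$ is a DAG and $P\in\mathcal M(\mathcal D)$, then the margin of $P$ on any set $O$ belongs to $\mathcal M(\mathcal D|O)$.
* **(R2) Representation.** For each DAG $\mathcal D$ with at most two parents per node, $\mathcal M(\mathcal D)$ contains a nondegenerate distribution.
* **(R3) Tameness.** The sets $\mathcal M(\mathcal G)$ are definable in a common o-minimal expansion of the real field.

Requirement (R3) gives a meaning to the number of parameters. It holds for models specified by finitely many equations and inequalities in polynomials, exponentials and logarithms (Wilkie, 1996). Gaussian orthant probabilities are also allowed. Their partial derivatives reduce to orthant probabilities of lower dimension (Plackett, 1954), so they belong to the Pfaffian closure of Speissegger (1999).

We use the following properties of definable sets (van den Dries, 1998, Chapters 3 and 4).

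* **(O1)** Definable maps do not increase dimension. A definable subset of $\mathbb R^k$ with nonempty interior has dimension $k$. The dimension of a finite union is the largest dimension of its parts.
* **(O2)** Suppose that every fiber $\{\rho:(\theta,\rho)\in\mathcal Z\}$ of a definable set $\mathcal Z$ has empty interior. By cell decomposition, $\mathcal Z$ is a finite union of sets, on each of which some coordinate of $\rho$ is a definable function of $\theta$ and the other coordinates.
* **(O3)** A definable real function on a nonempty definable set $W$ has finitely many level sets of dimension $\dim W$. Their number is uniformly bounded when the function and the set range over definable families.

Let $d(\mathcal G)$ be the largest dimension of $\mathcal M(\mathcal G')$ over the graphs $\mathcal G'$ obtained by deleting zero or more edges of $\mathcal G$. If deleting edges gives submodels, as is usual, then $d(\mathcal G)=\dim\mathcal M(\mathcal G)$. By (O1), dimension is a lower bound on the number of parameters in any definable parameterization.

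### 2.3 The Lower Bound

**Definition 1** *A set of vertices of a bi-directed graph $\mathcal G$ is* chained *if it has a partition $S_1,\dots,S_k$, with $k\ge2$, in which $S_1$ and $S_k$ are singletons, all other parts are pairs, and each $S_l\cup S_{l+1}$ is a clique. The number of chained sets is denoted by $\tau(\mathcal G)$.*

For instance, the chained sets of size two are the edges.

**Theorem 2** *If a binary family satisfies (R1)–(R3), then $d(\mathcal G)\ge\tau(\mathcal G)$ for every bi-directed graph $\mathcal G$.*

The *band graph* of width $w$ on $[m]$ has $i\leftrightarrow j$ whenever $0<|i-j|\le w$.

**Corollary 3** *Let a binary family satisfy (R1)–(R3), and let $m\ge2$. Then $d(\mathcal G)\ge2^{m-1}-1$ for the complete bi-directed graph on $[m]$, and $d(\mathcal G)\ge 2^{\lfloor(m-2)/3\rfloor}$ for the band graph of width four.*

**Proof:** In the complete graph, every nonempty set of even size is chained. In the band graph, start with $\{1\}$ and append $\lfloor(m-2)/3\rfloor$ pairs of consecutive vertices, skipping zero or one vertex before each pair. Finish with the next vertex. Different choices give different chained sets. ∎

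The corollary also covers families that are not indexed by graphs. Given sets $\mathcal F_m$ of distributions on $m$ variables, closed under permutations, put $\mathcal M(\mathcal G)=\mathcal F_m$ for every graph with $m$ vertices. Then (R1)–(R3) imply $\dim\mathcal F_m\ge2^{m-1}-1$.

### 2.4 Related Work

Complete discrete parameterizations are given by Drton and Richardson (2008) and Evans and Richardson (2014). Smaller ones include cumulative distribution networks (Huang and Frey, 2008), their mixed graph extension (Silva et al., 2011) and sparse nested Markov models (Shpitser et al., 2013). Failures of closure are known for particular families, such as the quadratic exponential family (Cox and Wermuth, 1994).

The closest dimension result is due to Evans (2018). He shows that the margin of a discrete DAG model, with unrestricted hidden variables and conditional distributions, has the dimension of the nested Markov model. Universal approximation theorems, such as that of Sutskever and Hinton (2008), show that particular mechanisms generate rich margins. In both settings the proof is free to choose the conditional distributions. In Theorem 2 the family chooses them, and the proof may choose only the graph and the observed nodes.

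Our networks of copies are adapted from the inflation technique of Wolfe et al. (2019). There, copies have equal mechanisms by construction. Here that equality has to be derived. The family in Section 5 is built from the linear triangular systems of Wermuth et al. (2009). Marchetti and Wermuth (2016) show that these systems and their margins have vanishing odd-order moments, which already gives the upper bound we use for complete graphs.

## 3. From Arbitrary Distributions to Identical Copies

Fix a family satisfying (R1)–(R3) and a bi-directed graph $\mathcal G$ on $[m]$. Fix also a *base* DAG $\mathcal B$ with at most two parents per node. We write $\theta$ for a collection of conditional tables for $\mathcal B$. A source is *above* a node if it equals that node or is one of its ancestors.

### 3.1 Designs

A *design* specifies an output node $o$ of $\mathcal B$ and, for each source,

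1. a partition of $[m]$ into *groups*;
2. a set of disjoint pairs of groups, called *links*.

We require that some source above $o$ has only singleton groups. The design is *admissible* if any two elements of $[m]$ that lie in one group, or in two linked groups, are adjacent in $\mathcal G$.

A design defines a network. Take $m$ copies of $\mathcal B$, with tables $\theta_1,\dots,\theta_m$. Identify copies $i$ and $j$ of a node when $i$ and $j$ share a group at every source above that node. An identified node uses the table of its lowest-numbered copy. The resulting sources are independent, except that the two ends of each link $e$ have covariance $\rho_e$.

The joint table of the $m$ copies of $o$ is a polynomial
$$p(\theta_1,\dots,\theta_m;\rho),$$
since two binary variables have a joint table that is polynomial in their means and covariance. We use this polynomial for all $\rho$, including values that do not give a probability distribution.

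### 3.2 Two Lemmas

Let $\mathbb F_N$ be the directed forest whose nodes are the words of length $1,\dots,N$ over $[N]$. Each word points to its one-letter extensions. The words of length $N$ are the leaves.

A *random fork* $(w,a,a')$ is drawn as follows. Choose a length uniformly from $[N]$ and a word $w$ uniformly of that length. Then choose leaves $a,a'$ independently and uniformly below $w$.

The first lemma says that a tame function of two leaves can rarely recover a quantity attached to the point where they split. Its proof is in Appendix A.

**Lemma 4** *For each definable $h:\mathbb R^K\times\mathbb R^K\to\mathbb R$ there is a sequence $\epsilon_N\to0$ with the following property. Assign any vectors $x_a\in\mathbb R^K$ to the leaves of $\mathbb F_N$. Assign to its nodes any numbers $t_w$ that increase strictly along edges. Then a random fork satisfies*
$$\Pr\{h(x_a,x_{a'})=t_w\}\le\epsilon_N.$$

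The second lemma lets us replace two independent choices by a single one.

**Lemma 5** *Let $H$ be a matrix of rank at most $R\ge1$, and let $a,a'$ be independent, identically distributed indices. Then*
$$\Pr\{H(a,a)\ne0\}^{R+1}\le R(R+1)\Pr\{H(a,a')\neq0\}.$$

**Proof:** Draw $R+1$ independent indices and form the corresponding square matrix. It is singular. If all its diagonal entries are nonzero, one of its $R(R+1)$ other entries must be nonzero. ∎

### 3.3 The Reduction

**Proposition 6** *There are tables $\theta$, defining a nondegenerate distribution for $\mathcal B$, such that for every admissible design the Jacobian of*
$$\rho\mapsto p(\theta,\dots,\theta;\rho)$$
*has rank at most $d(\mathcal G)$ everywhere.*

**Proof:** Write $d=d(\mathcal G)$. Let $\mathcal F$ be the union of the models $\mathcal M(\mathcal G')$ over subgraphs $\mathcal G'$ of $\mathcal G$ on $[m]$, so that $\dim\mathcal F=d$.

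*Step 1: a large DAG.* An *index* $\iota$ assigns a leaf of $\mathbb F_N$ to each source of $\mathcal B$. Build a DAG $\mathcal B_N$ as follows. Each source $s$ is replaced by its own copy of $\mathbb F_N$, and $s[\iota]$ denotes the leaf $\iota(s)$ in that copy. Each other node $v$ is replaced by nodes $v[\iota]$, with $v[\iota]=v[\iota']$ exactly when the two indices agree on the sources above $v$. The parents of $v[\iota]$ are the nodes $u[\iota]$, where $u$ is a parent of $v$.

By (R2), choose a nondegenerate distribution in $\mathcal M(\mathcal B_N)$. For each $\iota$, the variables $v[\iota]$ have a nondegenerate distribution for $\mathcal B$. Call its tables $\theta(\iota)$.

For a forest node $w$, let $T_w$ be the product of the regression slopes of child on parent along the path from the root to $w$. These slopes are nonzero. Put $t_w=\operatorname{Var}(w)/T_w^2$. Strict positivity and the law of total variance show that $t_w$ increases strictly along edges. Conditional means given a binary variable are affine. Hence leaves $a,a'$ with last common ancestor $w$ have covariance
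$$T_aT_{a'}t_w. \tag{1}$$

*Step 2: a polynomial condition.* Fix an admissible design. Regard the minors of order $d+1$ of $\partial p/\partial\rho$ as polynomials in $\rho$. Let $Q(\theta_1,\dots,\theta_m)$ be the sum of the squares of all their coefficients. Thus $Q=0$ exactly when the rank is at most $d$ for all $\rho$. Consider
$$\mathcal Z=\{(\theta_1,\dots,\theta_m,\rho):Q\neq0,\ p\in\mathcal F\}.$$
Each fiber over $(\theta_1,\dots,\theta_m)$ has empty interior. Otherwise some minor would be nonzero at an interior point. A projection of $\mathcal F$ onto $d+1$ coordinates would then have nonempty interior, contradicting (O1). By (O2), every point of $\mathcal Z$ satisfies one of finitely many equations
$$\rho_e=h(\theta_1,\dots,\theta_m,\rho_{-e}). \tag{2}$$
The definable functions $h$, extended by zero outside their domains, do not depend on $N$.

*Step 3: the condition holds for random indices.* At each source, assign leaves to the groups. Use a random fork for each link and a uniform leaf for each unlinked group, all independently. This gives indices $\iota_1,\dots,\iota_m$. Put $\theta_i=\theta(\iota_i)$, and define $\rho_e$ by (1) from the fork of $e$.

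With probability $1-O(1/N)$, the leaves of every fork are distinct and split exactly at its node $w$, and leaves of different groups lie in different trees unless the groups are linked. On this event, the nodes $o[\iota_i]$ are distinct and have joint table $p(\theta_1,\dots,\theta_m;\rho)$. None is an ancestor of another, and by admissibility their latent projection is a subgraph of $\mathcal G$. So $p\in\mathcal F$ by (R1).

Each equation (2) has probability tending to zero. To see this, condition on all choices except the fork $(w,a,a')$ of $e$. Label each leaf $b$ by a vector $x_b$ that lists $T_b$, the covariances $\rho_{-e}$, and the tables $\theta_1,\dots,\theta_m$ obtained by assigning $b$ to both groups of $e$. Each actual $\theta_i$ can be read from $x_a$ or $x_{a'}$. Dividing (2) by $T_aT_{a'}$ therefore expresses $t_w$ as a fixed definable function of $(x_a,x_{a'})$, and Lemma 4 applies. We conclude that
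$$\Pr\{Q(\theta(\iota_1),\dots,\theta(\iota_m))\ne0\}\to0. \tag{3}$$

*Step 4: merging the indices.* Take the leaves $a,a'$ of one fork, and condition on $w$ and on all other choices. The two leaves are independent and identically distributed. Each $\theta_i$ depends on at most one of them, so every monomial of $Q$ is a function of $a$ times a function of $a'$. As a matrix indexed by $(a,a')$, $Q$ therefore has rank at most its number of monomials. By Lemma 5 and Jensen's inequality, (3) still holds after replacing $a'$ by $a$.

Do this for every link. The remaining leaves are independent and uniform. The same argument merges them, two at a time, until each source has a single leaf. Thus $Q(\theta(\iota),\dots,\theta(\iota))=0$ with probability tending to one for a uniform index $\iota$.

There are finitely many designs. For large $N$, one index works for all admissible designs, and we take $\theta=\theta(\iota)$. ∎

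## 4. Generating Higher-Order Interactions

We now construct a base DAG for which every nondegenerate $\theta$ has an admissible design of rank at least $\tau(\mathcal G)$.

### 4.1 The Base Graph

A *module* attached to a node $X$ consists of five new sources $U,V,W,U',V'$ and six further nodes:

| Node | $C$ | $C'$ | $H$ | $A$ | $A'$ | $B$ |
|---|---|---|---|---|---|---|
| Parents | $U,V$ | $C,W$ | $U',V'$ | $X,C'$ | $C',H$ | $A,A'$ |

Its *exits* are $A$ and $B$. To build $\mathcal B$, start from a source $X_0$ and attach a module. Attach a new module to each exit, and continue to depth $n=\tau(\mathcal G)$. Fix any nondegenerate $\theta$ for this graph.

A *stage* of a module is a pair $(Z,X')$, where $X'$ is an exit and the *hub* $Z\in\{C,C',H\}$ is an ancestor of $X'$. The *handles* of the hub are $U,V$ if $Z\in\{C,C'\}$, and $U',V'$ if $Z=H$. When a stage is fixed, we write $U,V$ for its handles in either case.

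The handles are independent, and so are $X$ and $Z$. By nondegeneracy we can therefore write
$$E[\tilde Z\mid U,V]=\alpha\tilde U+\beta\tilde V+\alpha\beta\gamma\,\tilde U\tilde V, \tag{4}$$
$$E[\tilde X'\mid X,Z]=\omega(1+\kappa\tilde Z)\tilde X+b\tilde Z, \tag{5}$$
with $\alpha,\beta,\omega,b\neq0$. Notice that $\gamma$ depends only on the hub.

We call $1+\kappa\tilde Z$ the *multiplier*, and denote its values at $Z=0,1$ by $y_0,y_1$. It is the slope of $X'$ on $X$ given $Z$, divided by the mean of that slope. A stage is *good* if $\kappa\ne\gamma$, or if $y_0$ and $y_1$ are both positive.

**Lemma 7** *Every module has a good stage.*

**Proof:** Define the slopes
$$f(C')=P(A=1\mid X=1,C')-P(A=1\mid X=0,C'),$$
$$g(A')=P(B=1\mid A=1,A')-P(B=1\mid A=0,A').$$
The function $f$ is not identically zero, because $A$ depends on $X$. The slope of $B$ on $X$ given $(C',H)$ is $f(C')E[g(A')\mid C',H]$.

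If $f$ vanishes at one value, strict positivity gives $E[f(C')\mid C]$ the same strict sign at both values of $C$. Then $(C,A)$ has a positive multiplier.

If $g$ is constant, the slope of $B$ on $X$ given $H$ is constant. Then $(H,B)$ has multiplier one.

Otherwise $f$ never vanishes, and $E[g(A')\mid C']$ is nonconstant because $A'$ depends on $C'$. The stages $(C',A)$ and $(C',B)$ have slopes $f$ and $f\,E[g\mid C']$, which are not proportional. They have different values of $\kappa$ and the same $\gamma$, so at least one is good. ∎

Choose a good stage in the first module, then a good stage in the module attached to its exit, and so on. This gives nodes $X_0,X_1,\dots,X_n$.

We use designs with output $X_n$ of the following form. In each chosen stage, all sources above the hub receive the same partition, and links are placed only at the handles. Every other source, including $X_0$, has singleton groups and no links.

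Copies in one group then share the hub. The ancestors of the hub reach the exit only through the hub, and no other node of the module is shared. Consequently, given the copies of $X_{j-1}$ and of the hub, the copies of $X_j$ are independent and satisfy (5).

### 4.2 Stages as Multiplications

Let $\mathcal A$ be the space of complex polynomials in $\lambda_1,\dots,\lambda_m$ of degree at most one in each variable. Let $\omega_j$ be the constant $\omega$ of stage $j$, and let $x_{j,i}$ be copy $i$ of $\tilde X_j/(\omega_1\cdots\omega_j)$. Define
$$\mu_j=E\prod_{i=1}^m(1+x_{j,i}\lambda_i)\in\mathcal A.$$
Then $\mu_0=1$, and $\mu_n$ is an invertible linear function of the output table $p$.

For stage $j$, put $\xi_i=b\lambda_i/(\omega_1\cdots\omega_j)$. Make $\mathcal A$ a commutative algebra by imposing
$$\xi_i^2=\kappa\xi_i.$$
This multiplication depends on the stage. It gives $\lambda_i\xi_i=\kappa\lambda_i$, so by (5) the conditional mean of $1+x_{j,i}\lambda_i$ is $(1+x_{j-1,i}\lambda_i)(1+\tilde Z_i\xi_i)$, where $Z_i$ is copy $i$ of the hub. The copies of the hub are jointly independent of the copies of $X_{j-1}$. Therefore
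$$\mu_j=\mu_{j-1}\,\nu,\qquad \nu=E\prod_{i=1}^m(1+\tilde Z_i\xi_i). \tag{6}$$
This holds for small real covariances, and hence as a polynomial identity.

For a group $S$ sharing one hub, define $\sigma_S,\delta_S\in\mathcal A$ by
$$\prod_{i\in S}(1+\tilde Z\xi_i)=\sigma_S+\tilde Z\delta_S.$$
For a singleton, $\sigma_S=1$ and $\delta_S=\xi_i$. For a pair, writing $q=EZ$ and $v=q(1-q)$,
$$\sigma_{\{i,j\}}=1+v\xi_i\xi_j,\qquad \delta_{\{i,j\}}=\xi_i+\xi_j+(1-2q)\xi_i\xi_j. \tag{7}$$
The element $\sigma_{\{i,j\}}$ has inverse $1-v\xi_i\xi_j/(1+v\kappa^2)$. For singletons and pairs we put $\eta_S=\delta_S/\sigma_S$.

A *path pattern* for a stage consists of disjoint groups $S_1,\dots,S_k$, with $k\geq2$, each a singleton or a pair, such that each $S_l\cup S_{l+1}$ is a clique of $\mathcal G$. Consecutive groups are linked alternately at $U$ and at $V$. All remaining groups are unlinked singletons. Designs made of path patterns are admissible.

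Let $r_l$ be the covariance of link $l$, multiplied by $\alpha^2$ or $\beta^2$ according to its handle. The hubs of different groups are independent given the handles. Substituting (4) and averaging over the handles gives
$$\nu(r)=\nu(0)\sum_{L\subseteq[k-1]}\ \prod_{l\in L}r_l\prod_{l=1}^k w_l(L),\qquad \nu(0)=\prod_{l=1}^k\sigma_{S_l}. \tag{8}$$
Here $w_l(L)$ is $1$, $\eta_{S_l}$ or $\gamma\eta_{S_l}$ according to whether zero, one or two links of $L$ touch $S_l$.

The next lemma, proved in Appendix A, is where good stages are needed. The logarithm is defined by its power series near $1\in\mathcal A$.

**Lemma 8** *For every good stage and every chained set $S$, there is a path pattern for which some Taylor coefficient of $\log(\nu(r)/\nu(0))$ at $r=0$ is a nonzero multiple of $\prod_{i\in S}\xi_i$.*

### 4.3 Growth of the Dimension

We adapt a standard dimension argument for generating algebraic groups (Borel, 1991, Section 2). Closures are taken in the Zariski topology over $\mathbb C$.

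**Lemma 9** *Let $\mathcal R\subseteq\mathcal A$ be an irreducible closed set with $1\in\mathcal R$ and $\dim\mathcal R<\tau(\mathcal G)$. For every good stage there is a path pattern such that*
$$\mathcal R'=\overline{\{\mu\,\nu(r):\mu\in\mathcal R,\ r\in\mathbb C^{k-1}\}}$$
*is irreducible, contains $\mathcal R$, and has larger dimension.*

**Proof:** The set $\mathcal R'$ is always irreducible, being the closure of a polynomial image of an irreducible set. It suffices to find a pattern with $\mathcal R'\supsetneq\mathcal R$. Suppose there is none.

Let $\Gamma$ be the group of invertible elements $u\in\mathcal A$ with $u\mathcal R=\mathcal R$. For invertible $u$, the inclusion $u\mathcal R\subseteq\mathcal R$ already implies equality, by irreducibility and dimension. So $\Gamma$ is an algebraic subgroup of the units of $\mathcal A$. Since $1\in\mathcal R$, we have $\Gamma\subseteq\mathcal R$.

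If a pattern has $\nu(0)\in\Gamma$, then $\mathcal R'\supseteq\mathcal R$, and so $\mathcal R'=\mathcal R$. Every invertible value $\nu(r)$ of that pattern then belongs to $\Gamma$.

Apply this to the pattern $\{i\},\{j\}$, where $i\leftrightarrow j$. It has $\nu(r)=1+r\xi_i\xi_j$ and $\nu(0)=1$. Taking $r=v$ shows that $\sigma_{\{i,j\}}\in\Gamma$. By (8), *every* path pattern now has $\nu(0)\in\Gamma$.

It follows that, for every pattern and all small $r$, the element $\nu(r)/\nu(0)$ lies in $\Gamma$. Its logarithm lies in the Lie algebra of $\Gamma$, which is a linear subspace of $\mathcal A$. So do the Taylor coefficients of that logarithm. By Lemma 8, this subspace contains $\tau(\mathcal G)$ distinct monomials. Thus $\dim\mathcal R\ge\dim\Gamma\ge\tau(\mathcal G)$, a contradiction. ∎

**Proof of Theorem 2:** Take the tables $\theta$ given by Proposition 6 for the base graph of Section 4.1. Choose patterns one stage at a time, and let $\mathcal R_j$ be the closure of the image of $\mu_j$ as all link covariances vary. We start with $\mathcal R_0=\{1\}$.

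While $\dim\mathcal R_{j-1}<\tau(\mathcal G)$, Equation (6) and Lemma 9 provide a pattern that increases the dimension and keeps $1$ in the set. Once the dimension is at least $\tau(\mathcal G)$, use unlinked singletons, for which $\nu=1$. After $n=\tau(\mathcal G)$ stages, $\dim\mathcal R_n\ge\tau(\mathcal G)$.

The dimension of the closure of a polynomial image is the maximal rank of its Jacobian. The minors have real coefficients, so this rank is attained at a real point. Proposition 6 bounds it by $d(\mathcal G)$. ∎

### 4.4 Remarks

None of the three requirements can be omitted. Without (R1), Type-II probit models have a number of parameters linear in the size of the graph. Without (R2), the same is true of Type-I models. Without (R3), choose one positive faithful distribution for each DAG and collect all margins. Each resulting model is countable, so it has Hausdorff dimension zero.

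## 5. A Family That Attains the Bound

In this section variables take values $\pm1$. A *linear triangular system* on a DAG (Wermuth et al., 2009) is a distribution
$$P(x)=\prod_v\frac12\Big(1+x_v\sum_{u\to v}b_{vu}x_u\Big),\qquad \sum_{u\to v}|b_{vu}|<1. \tag{9}$$
For an ADMG $\mathcal G$, collect the margins of all such systems whose latent projection is a subgraph of $\mathcal G$ on the same vertices. Let $\mathcal L(\mathcal G)$ be the set of distributions in the Zariski closure of this collection.

**Theorem 10** *The family $\mathcal L$ satisfies (R1)–(R3). Every member of $\mathcal L(\mathcal G)$ is Markov with respect to $\mathcal G$, and for every DAG $\mathcal D$ the model $\mathcal L(\mathcal D)$ contains a strictly positive faithful distribution. For a bi-directed graph $\mathcal G$ on $[m]$:*

1. *$\dim\mathcal L(\mathcal G)=\tau(\mathcal G)$ if $\mathcal G$ is complete or has no clique on four vertices;*
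2. *$\dim\mathcal L(\mathcal G)=O(m^2)$ if $\mathcal G$ is a band graph of width at most three.*

**Proof:** The models are semialgebraic, which gives (R3). Marginalization is linear, and latent projections compose and preserve the subgraph relation, which gives (R1). Conditional independencies are polynomial equations, so the Markov property passes to the closure. Faithfulness, and hence (R2), is proved in Appendix A. Deleting edges gives submodels, so Theorem 2 yields $\dim\mathcal L(\mathcal G)\ge\tau(\mathcal G)$.

For the upper bounds, use the joint cumulants $K_S$ of the variables in $S$, for nonempty $S\subseteq[m]$. They are polynomial coordinates on probability tables. It suffices to count the sets $S$ for which $K_S$ can be nonzero in a margin of (9).

Expanding (9) writes the moment of $S$ as a sum over sets of edges, each weighted by the product of its coefficients. An edge set contributes when it has at most one edge into each node and its odd-degree nodes are exactly $S$. Its components are vertex-disjoint rooted trees. For such a tree $T$, let $\partial T\subseteq[m]$ be its set of odd-degree nodes. This set contains all leaves of $T$ and has positive even size.

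We now use the Mayer expansion (Friedli and Velenik, 2017, Chapter 5). Form the moment generating polynomial with the rule $\lambda_i^2=0$. Write the indicator that two trees are disjoint as one minus the indicator that they meet, and expand. Grouping terms by connected components shows that the logarithm contains only connected collections. Thus $K_S=0$ unless $S$ is the disjoint union of the sets $\partial T$ over a collection of trees with a connected intersection graph. In particular $|S|$ is even, which settles the complete graph.

In such a collection, if $T'$ meets $T$, then some leaf of $T'$ descends from the root of $T$. Observed nodes with a common ancestor are adjacent in $\mathcal G$. We obtain the following property:

> (∗) The set $\partial T$, together with one suitable element of $\partial T'$ for each other tree $T'$ that meets $T$, is a clique of $\mathcal G$.

Suppose $\mathcal G$ has no clique on four vertices. By (∗), each $\partial T$ is a pair and each tree meets at most one other. So $S$ is an edge or the vertex set of two triangles sharing an edge. In both cases $S$ is chained, which proves the first claim.

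Suppose $\mathcal G$ is a band graph of width at most three. Cliques have at most four vertices, and those with four are intervals of $[m]$. Collections of one or two trees give connected sets of size at most four, of which there are $O(m)$. In a larger collection, (∗) forces every $\partial T$ to be a pair and the intersection graph to be a path or a cycle. Each tree of degree two gives an interval of four elements of $S$, and the intervals of adjacent trees overlap. Hence $S$ is an interval together with at most two more vertices, each within distance three of it. There are $O(m^2)$ such sets. ∎

For example, on a bi-directed tree or square grid, $\mathcal L(\mathcal G)$ has one dimension per edge. The complete parameterization has one parameter per connected set of vertices, which can be exponentially many on these graphs.

## 6. Conclusion

For Gaussian variables, a compact mixed graph model absorbs any hidden network. For binary variables, no tame family that represents all DAGs by strictly positive faithful distributions can do the same. On complete graphs, the least possible dimension is exactly $2^{m-1}-1$, about half that of the saturated model. On band graphs, a polynomial dimension is achievable precisely when the width is at most three. A modeler who wants a compact binary family for general graphs must therefore give up exact closure or exact representation of independencies.

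Three questions remain open:

* **larger state spaces:** our proof uses the fact that every function of a binary variable is affine. It applies to any discrete family whose binary members satisfy (R1)–(R3), but not to families defined only for variables with three or more levels;
* **the exact minimum for every graph:** we do not know whether $\mathcal L$ has the least possible dimension on all bi-directed graphs;
* **approximate closure:** the hidden networks in our proof are very large, and the interactions they produce may be very small. Compact families that are closed up to a controlled error are not ruled out.

## Appendix A. Proofs

**Proof of Lemma 4:** Fix $n$ and let $N\geq n$. Divide the possible lengths into $n$ consecutive blocks of size $\lfloor N/n\rfloor$, leaving fewer than $n$ lengths unused.

Draw a uniform leaf $a'$. Independently for each $s\in[n]$, draw a length $\ell_s$ uniformly from block $s$, let $w_s$ be the prefix of $a'$ of that length, and draw a uniform leaf $a_s$ below $w_s$. Then $(w_s,a_s,a')$ is a random fork conditioned on its length lying in block $s$. Define
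$$H_s=\{x:h(x_{a_s},x)=t_{w_s}\},\qquad W_I=\bigcap_{s\in I}H_s,\qquad W_\emptyset=\mathbb R^K.$$

For nonempty $W$, let $D(W,x)$ be the set of numbers $t$ for which
$$\dim\{x'\in W:h(x,x')=t\}=\dim W.$$
Put $D(\emptyset,x)=\emptyset$. By (O3), all the sets $D(W_I,x)$ have size at most a constant $c_n$ that depends only on $h$ and $n$.

Fix $s$ and $I\subseteq[s-1]$. Given $(\ell_r,w_r,a_r)_{r<s}$ and $w_s$, both $a_s$ and $a'$ are uniform below $w_s$. Therefore
$$\Pr\{t_{w_s}\in D(W_I,x_{a_s})\}=\Pr\{t_{w_s}\in D(W_I,x_{a'})\}\le\frac{c_n}{\lfloor N/n\rfloor}.$$
For the inequality, condition on $a'$ and the draws with $r<s$. The set $D(W_I,x_{a'})$ is then fixed, while $t_{w_s}$ is uniform on $\lfloor N/n\rfloor$ distinct numbers.

So, outside an event of probability at most $n2^nc_n/\lfloor N/n\rfloor$, intersecting any nonempty $W_I$, $I\subseteq[s-1]$, with $H_s$ lowers its dimension. In that case $x_{a'}$ belongs to at most $K$ of the sets $H_s$, since their successive intersections are nonempty and have strictly decreasing dimensions. Averaging over $s$ and allowing for the unused lengths gives
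$$\Pr\{h(x_a,x_{a'})=t_w\}\le\frac Kn+\frac{n2^nc_n}{\lfloor N/n\rfloor}+\frac nN.$$
This bound does not depend on the labels. Let $N\to\infty$ and then $n\to\infty$. ∎

**Proof of Lemma 8:** Consider a path pattern and write $\eta_l=\eta_{S_l}$. The sum in (8) equals $F_k$, where $F_1=1$, $J_1=\eta_1$ and
$$F_l=F_{l-1}+r_{l-1}\eta_lJ_{l-1},\qquad J_l=\eta_lF_{l-1}+r_{l-1}\gamma\eta_lJ_{l-1}.$$
Here $F_l$ is the sum for the first $l$ groups, and $J_l$ is the same sum with one additional link touching group $l$. The ratios $f_l=J_l/F_l$ satisfy
$$f_l=\eta_l+r_{l-1}(\gamma\eta_l-\eta_l^2)f_{l-1}+O(r_{l-1}^2).$$
Also, $\log F_k=\log F_{k-1}+\log(1+r_{k-1}\eta_kf_{k-1})$. Hence the coefficient of $r_1\cdots r_{k-1}$ in $\log F_k$ is
$$\eta_1\eta_k\prod_{l=2}^{k-1}(\gamma\eta_l-\eta_l^2). \tag{10}$$

Suppose first that $\kappa\neq\gamma$. List the elements of $S$ part by part, following Definition 1. Consecutive elements are adjacent, so the singletons in this order form a path pattern. For it, (10) equals $(\gamma-\kappa)^{|S|-2}\prod_{i\in S}\xi_i$.

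Suppose now that $\kappa=\gamma$. Since the stage is good, $y_0,y_1>0$. Use the partition in Definition 1 as the pattern. By (10), it suffices to show that for a pair $\{i,j\}$,
$$\kappa\eta-\eta^2=-\frac{y_0y_1(y_0+y_1)}{(1+v\kappa^2)^2}\,\xi_i\xi_j. \tag{11}$$
If $\kappa=0$, then (7) gives $\eta=\delta$ and $\eta^2=2\xi_i\xi_j$, as required.

If $\kappa\ne0$, an identity in $\xi_i,\xi_j$ can be checked at the four points of $\{0,\kappa\}^2$. At the three points with a zero coordinate, $\eta$ is $0$ or $\kappa$, so both sides vanish. At $(\kappa,\kappa)$, using $y_0=1-\kappa q$ and $y_1=1+\kappa(1-q)$, we have
$$\delta=\kappa(y_0+y_1),\qquad \sigma=1+v\kappa^2=y_0+y_1-y_0y_1.$$
Substituting $\eta=\delta/\sigma$ gives (11). ∎

**Proof of faithfulness in Theorem 10:** We follow the genericity argument of Meek (1995). A conditional independence is a system of polynomial equations in the coefficients of (9). There are finitely many such statements. It therefore suffices to show that whenever nodes $i$ and $j$ are d-connected given a set $O$, some coefficients make them dependent given $O$.

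Choose a d-connecting path, together with a directed path from each of its colliders to $O$, using as few edges in total as possible. The directed paths may have length zero. They meet $O$ only at their ends, are mutually disjoint, and meet the main path only at their starting points, since any other intersection would allow a shorter choice. Give the chosen edges small nonzero coefficients, and give all other edges coefficient zero. Condition on all variables in $O$ being $+1$.

Sum out each collider together with its directed path. This leaves a factor proportional to $1+c(bx+b'x')$ between its two neighbors $x,x'$ on the main path. Here $b,b'$ are the coefficients into the collider, and $c\ne0$ is the product of the coefficients along its directed path. As a $2\times2$ matrix, this factor has determinant $-4c^2bb'\neq0$. Each remaining edge of the main path gives a factor $1+bxx'$, with determinant $4b\neq0$.

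The conditional table of $i$ and $j$ is proportional to the product of these matrices. It has rank two, so the two variables are dependent. ∎
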